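# Near-Perfect Heuristic Subsets of Constant Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory-based heuristic stores a few numbers per state, and subset selection decides which. Its known guarantees compare the selected subset with the best subset of the same size, which may itself be poor. We compare with the perfect heuristic instead. On every strongly connected planar directed graph, with arbitrary non-negative costs and any number of states, we construct $d$ consistent heuristics whose average error is an $\tilde O(d^{-1/2})$ fraction of the average distance. On graphs with no $K_r$ minor the fraction is $\tilde O(d^{-1/(r-2)})$. Each search consults only one of the heuristics, and both exponents are optimal under that restriction. Finally, a family of graphs admits such a size-independent guarantee for all costs and state distributions if and only if it excludes a minor.

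## 1 Introduction

A memory-based heuristic trades storage for accuracy. With $n$ numbers per state, a graph on $n$ states can have a perfect heuristic. Pathfinding applications can afford only a few numbers per state, and need to know how much accuracy these buy.

Rayner *et al.* [2013] measure a set of heuristics by its *loss*, the weighted sum of its errors over all pairs of states. They show that greedy selection recovers a $1-1/e$ fraction of the utility of the best $d$ candidates. They also introduce directed differential heuristics for domains where an action and its reverse have very different costs. Their analysis does not say whether any $d$ heuristics have small loss, whether $d$ must grow with the map, or whether directed costs make matters worse.

In this paper, we answer these questions for planar graphs and for all graphs that exclude a fixed minor. We extend directed differential heuristics by letting a *region* of states act as the pivot. On a planar graph, $\tilde O(\epsilon^{-2})$ regions bring the average error below $\epsilon$ times the average distance, where $\tilde O$ hides logarithms of its argument. This number depends neither on the size of the graph nor on its costs. The regions can be found in expected polynomial time, and the heuristic needs one table lookup per state.

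A matching lower bound for single-lookup heuristics holds already on undirected graphs, so direction does not affect the optimal rate. When all $d$ tables may be consulted our upper bound still applies, but we do not determine the optimal exponent.

## 2 Background

Landmark heuristics [Goldberg and Harrelson, 2005] and differential heuristics [Sturtevant *et al.*, 2009] store true distances to pivot states. Distances to sets of states appear in Lipschitz embeddings [Bourgain, 1985] and in precomputed cluster distances [Maue *et al.*, 2009]. Eden *et al.* [2022] show that $d$ random pivots limit A\* to about $n/d$ extra expansions on average, given favorable tie-breaking. This does not bound the heuristic's error.

The guarantees closest to ours come from metric embeddings. A constant number of pivots approximates most distances arbitrarily well in a metric of bounded doubling dimension [Kleinberg *et al.*, 2009], a condition that even trees can fail. On undirected minor-free graphs, one coordinate captures a constant fraction of the average distance [Rabinovich, 2008], and $O(\log n)$ coordinates capture every distance to within a factor of $3+\epsilon$ [Filtser, 2024]. Planar directed graphs have $(1+\epsilon)$-approximate distance labels, but these grow with $n$ [Thorup, 2004]. We know of no earlier bound that drives the loss to zero independently of $n$ on all planar graphs.

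Our main tool is a one-sided analogue, for graph distances, of the geometric partition theorem of Matoušek [1992]. It draws on two lines of work. The first bounds the VC dimension of distance patterns by building a minor from shortest paths [Chepoi *et al.*, 2007; Li and Parter, 2019; Le and Wulff-Nilsen, 2024; Karczmarz and Zheng, 2025]. Such bounds group states that behave alike on average. Admissibility asks for more, since one exceptional state lowers the heuristic for its whole group. We isolate the exceptions using the second line of work, on separators [Alon *et al.*, 1990]. Separators related to ours are known for region intersection graphs and induced-minor-free graphs [Lee, 2017; Korhonen and Lokshtanov, 2024; Davies *et al.*, 2026].

## 3 Heuristic Subsets of Constant Size

A *search graph* is a strongly connected directed graph with a set $V$ of $n$ states, non-negative edge costs, and true distances $\delta$. The words *connected*, *adjacent*, *planar* and *minor* refer to the underlying undirected graph. A $K_r$ minor consists of $r$ disjoint, connected, pairwise adjacent sets of states.

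A *potential* is a table $f:V\to\mathbb R$ satisfying

$$f(u)-f(v)\le\delta(u,v)\quad\text{for all }u,v. \tag{1}$$

It defines the admissible and consistent heuristic $h_f(u,v)=\max\{0,f(u)-f(v)\}$. The two directed differential heuristics (DDHs) with pivot $p$ come from the potentials $\delta(\cdot,p)$ and $-\delta(p,\cdot)$. For a set $H$ of potentials we write $h^H=\max_{f\in H}h_f$, with $h^\emptyset=0$.

### 3.1 Optimization Problem

Let $\mu$ be a probability distribution on the states. We use the loss of Rayner *et al.* with weights $W_{uv}=\mu(u)\mu(v)$, which include the uniform weighting:

$$\mathcal L(H)=\sum_{u,v}\mu(u)\mu(v)\big(\delta(u,v)-h^H(u,v)\big). \tag{2}$$

Thus $\mathcal L(\emptyset)$ is the average distance. Section 5.2 shows that some restriction on $W$ is unavoidable.

If lookup time is also scarce, each goal can name one potential to be used throughout its search. This gives the *single-lookup loss*

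$$\mathcal L_1(H)=\sum_v\mu(v)\min_{f\in H}\sum_u\mu(u)\big(\delta(u,v)-h_f(u,v)\big)\ \ge\ \mathcal L(H). \tag{3}$$

We want these losses to be a small fraction of $\mathcal L(\emptyset)$ subject to $|H|\le d$. Without an excluded minor, no fixed $d$ achieves anything.

**Proposition 1** *Suppose every complete graph is a minor of some member of a family of connected graphs. For every $d$ and $\gamma>0$, some member has symmetric costs and a distribution $\mu$ with $\mathcal L(\emptyset)>0$ for which every set $H$ of $d$ potentials has $\mathcal L(H)\ge(1-\gamma)\mathcal L(\emptyset)$.*

*Proof.* Take a member that has the $N$-dimensional cube as a minor. Assign cost 0 inside the contracted sets, cost 1 to one edge for each cube edge, and cost $N$ elsewhere. Let $\mu$ be uniform on one representative from each contracted set. Distances between representatives are Hamming distances, so $\mathcal L(\emptyset)=N/2$.

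A potential changes by at most 1 along a cube edge, so its variance is at most $N/4$ by the Efron–Stein inequality [1981]. Hence $\mathbb E\,h_f^2\le N/2$, and $\mathbb E\,h^H\le(\sum_f\mathbb E\,h_f^2)^{1/2}\le\sqrt{dN/2}$. This is at most $\gamma N/2$ for large $N$. □

### 3.2 Regional Heuristics

DDHs are not enough even on trees. On a star with unit costs, they return 0 between any two leaves that are not pivots. We therefore enlarge the candidate set.

Fix an *anchor* state $c$ that minimizes $\sum_u\mu(u)(\delta(u,c)+\delta(c,u))$. Averaging over $c\sim\mu$ shows that this minimum is at most $2\mathcal L(\emptyset)$. Define the *relative distance*

$$\rho(u,v)=\delta(u,v)-\delta(c,v),\qquad -\delta(c,u)\le\rho(u,v)\le\delta(u,c), \tag{4}$$

where the bounds are triangle inequalities. A nonempty *region* $R\subseteq V$, which need not be connected, defines

$$f_R(u)=\min_{v\in R}\rho(u,v). \tag{5}$$

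As a minimum of potentials, $f_R$ is a potential, and one backward run of Dijkstra's algorithm computes it. The two kinds of DDH are the extreme cases: $R=\{p\}$ gives the DDH *to* $p$, and $R=V$ gives the DDH *from* $c$.

We will partition $V$ into regions and let each goal $v$ use the potential of its own region $R(v)$. To judge a partition, call a pair $a=(u,\theta)\in V\times\mathbb R$ a *test*. A state $v$ *passes* it if $\rho(u,v)\le\theta$, and *fails* it otherwise. The pair $(a,v)$ is *confused* if $v$ fails $a$ while some state of $R(v)$ passes $a$. Given a distribution $\lambda$ on finitely many tests, the pair $(a,v)$ has weight $\lambda(a)\mu(v)$. The *confusion* of the partition is the total weight of its confused pairs.

**Lemma 1** *There is a distribution $\lambda$ on at most $n^2$ tests such that, for every partition with confusion at most $\epsilon$, the potentials $H$ of its regions satisfy $\mathcal L_1(H)\le2\epsilon\,\mathcal L(\emptyset)$.*

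*Proof.* For $v\in R$ we have $f_R(v)\le\rho(v,v)=-\delta(c,v)$, and so

$$\delta(u,v)-h_{f_R}(u,v)\le\rho(u,v)-f_R(u). \tag{6}$$

For each $u$, list the values of $\rho(u,\cdot)$ as $\theta_1<\theta_2<\cdots$. Give each test $(u,\theta_i)$ except the last the weight $\mu(u)(\theta_{i+1}-\theta_i)$. By line 4 and the choice of $c$, these weights total some $\Lambda\le2\mathcal L(\emptyset)$. If $\Lambda=0$, line 6 shows that the loss is zero. Otherwise divide the weights by $\Lambda$ to obtain $\lambda$.

The right side of line 6 is the sum of the gaps $\theta_{i+1}-\theta_i$ with $f_R(u)\le\theta_i<\rho(u,v)$. These are exactly the tests at $u$ that are confused with $v$. Averaging over $u$ and $v$ gives $\mathcal L_1(H)\le\Lambda\epsilon$. □

## 4 Choosing the Regions

It remains to find a partition with few regions and little confusion. We treat two cases together:

- The graph has no $K_r$ minor, where $r\ge3$, and we set $k=r-2$.
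- The graph is planar, and we set $r=5$ and $k=2$.

Hidden constants depend only on $r$, and $\log$ has base 2.

### 4.1 A Sampling Approach

Our first partition groups the states that agree on a sample of tests. Although $m$ tests have $2^m$ conceivable outcomes, few of them occur.

**Lemma 2** *Any $m$ tests divide $V$ into at most $(m+1)^k$ classes of states with identical outcomes.*

The first case follows the VC dimension arguments cited in Section 2, and saves one dimension by giving the anchor its own part of the minor. The second uses the Voronoi view of planar distances developed by Cabello [2019].

*Proof.* For tests $(u_i,\theta_i)$, let $g_i(v)=\delta(u_i,v)-\theta_i$. Let $u_0=c$ and $g_0(v)=\delta(c,v)$. Raising the thresholds by small generic amounts changes no outcome and makes $g_0(v),\dots,g_m(v)$ distinct at every $v$. Now $v$ passes test $i$ exactly when $g_i(v)<g_0(v)$.

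If $z$ lies on a shortest path from $u_i$ to $v$, and $g_i(v)<g_j(v)$, then

$$g_i(z)=g_i(v)-\delta(z,v)<g_j(v)-\delta(z,v)\le g_j(z). \tag{7}$$

Given any subset of the functions, the *cell* of $i$ is the set of states at which $g_i$ is the smallest of them. By line 7, a nonempty cell is connected and contains $u_i$.

*No $K_r$ minor.* Suppose tests $1,\dots,r-1$ realize all $2^{r-1}$ outcomes, and consider the cells of $g_0,\dots,g_{r-1}$. A state passing none of these tests is in cell 0, and a state passing only test $i$ is in cell $i$. So all $r$ cells are nonempty.

For any two indices $i,j$, take a state $v$ that passes exactly the tests in $\{i,j\}\setminus\{0\}$. The two smallest values at $v$ are $g_i(v)$ and $g_j(v)$, say in that order. By line 7, a shortest path from $u_j$ to $v$ stays within cells $i$ and $j$. It starts in cell $j$ and ends in cell $i$, so these cells are adjacent. This yields a $K_r$ minor, a contradiction.

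No $r-1$ tests therefore realize all outcomes. Sauer's lemma [1972] then bounds the number of classes by $\sum_{i\le r-2}\binom mi\le(m+1)^{r-2}$.

*Planar.* We may assume $n\ge3$ and ignore tests on which all states agree. Extend the graph to a triangulation of the sphere, and regard each face as a straight-sided triangle.

For every edge $xy$ and test $i$ that $x$ passes and $y$ fails, place a mark for $i$ strictly between the midpoint and $y$. Order the marks on this half-edge so that smaller $g_i(x)$ is nearer to $y$. A triangle has zero or two marks for each test, and we join each such pair by a chord. The states passing test $i$ and those failing it are the cells of $g_i,g_0$, so both sets are connected. The cut between them is thus a cycle of the dual graph, and the chords of $i$ form one simple closed curve separating the two sets.

Suppose a triangle has chords for both $i$ and $j$. Let $\alpha_i$ be the arc of its boundary, cut off by chord $i$, that contains the corners passing $i$. Define $\alpha_j$ likewise, and consider the cells of $g_0,g_i,g_j$.

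- If no corner is in cell 0, every corner passes $i$ or $j$. Each arc extends beyond the midpoints next to its corners, so $\alpha_i\cup\alpha_j$ is the whole boundary.
- If no corner is in cell $j$, every corner passing $j$ has $g_i<g_j<g_0$. The order of the marks gives $\alpha_j\subseteq\alpha_i$. The case of cell $i$ is symmetric.

In these cases the chords do not cross. A crossing therefore needs a triangle with a corner in each of the three cells. There are at most two such triangles, since new vertices placed inside three of them would form a $K_{3,3}$ minor with the cells.

Any two curves thus meet at most twice. The $i$th curve adds at most $2i$ faces to the arrangement of the earlier ones, for a total of at most $(m+1)^2$. States in the same face have identical outcomes. □

A sample does not remove confusion, because a test may be passed by a tiny part of a large class. It does confine most confusion to places where passing is rare.

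A *block* is a set of pairs $A\times R$, where $A$ is a set of tests and $R$ is a region. Its *incidence* $I(A\times R)$ is the weight of its pairs $(a,v)$ in which $v$ passes $a$. From now on, the states with $\mu(v)=0$ form one extra region, which adds no confusion, and we partition only the others.

**Lemma 3** *For every $m\ge1$ there is a partition into at most $m^k$ regions, with one block $A_R\times R$ for each region, such that*

$$\sum_R\lambda(A_R)\le\frac{3(m+1)^k}{m},\qquad J+\sum_RI(A_R\times R)\le\frac{3k\log(m+1)}{m}. \tag{8}$$

*Here $J$ is the weight of the confused pairs that lie in no block.*

*Proof.* Draw $m$ independent tests from $\lambda$, and let $P_j$ be the partition into classes by the first $j$ of them. For $R\in P_j$ and a test $a$, let $p_{R,a}$ be the fraction of $\mu(R)$ that passes $a$. Let $A_R$ consist of the tests with $0<p_{R,a}\le1/2$.

Every test in $A_R$ divides $R$ in two. Given $P_j$, the sum $\sum_R\lambda(A_R)$ is therefore at most the expectation of $|P_{j+1}|-|P_j|$.

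A confused pair outside the blocks has $p_{R,a}>1/2$, so

$$J+\sum_RI(A_R\times R)=\sum_a\lambda(a)\sum_R\mu(R)\min\{p_{R,a},1-p_{R,a}\}. \tag{9}$$

We bound this by information gain, as in Haussler *et al.* [1994]. Let $\operatorname{ent}(P)=-\sum_{R\in P}\mu(R)\log\mu(R)$. Dividing $R$ in proportions $p$ and $1-p$ raises this by $\mu(R)$ times the binary entropy of $p$, which is at least $\min\{p,1-p\}$. Given $P_j$, line 9 is therefore at most the expectation of $\operatorname{ent}(P_{j+1})-\operatorname{ent}(P_j)$.

Both increments telescope. By Lemma 2, their sums over $0\le j<m$ are at most $(m+1)^k$ and $k\log(m+1)$. Choose $j$ uniformly from this range. By Markov's inequality, each bound on line 8 fails with probability at most $1/3$, so both hold with probability at least $1/3$. Finally, $|P_j|\le(j+1)^k\le m^k$. □

### 4.2 Splitting Sparse Blocks

Define the *size* of a block as $\sigma=\sqrt{\lambda(A)\mu(R)}$. A block with little incidence can be cut into smaller blocks of nearly the same total size. This follows from a separator, Lemma 5, which is stated and proved in Appendix A.

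**Lemma 4** *Let $\ell\ge12r^2$ be an integer, and let $A\times R$ have size $\sigma>0$ and incidence at most $\sigma^2/\ell^3$. Then $R$ can be partitioned into possibly empty sets $R_1,R_2,R_3$ as follows. If $A_i$ consists of the tests of $A$ passed by some state of $R_i$, the sizes $\sigma_i$ of the blocks $A_i\times R_i$ satisfy*

$$\sigma_i\le\Big(1-\frac1{4r}\Big)\sigma,\qquad \sigma_1+\sigma_2+\sigma_3\le\big(1+5\sqrt{r/\ell}\,\big)\sigma. \tag{10}$$

*Proof.* Call the members of $A$ and $R$ *items*. Rescale $\lambda$ and $\mu$ to weights $w$ with $w(A)=w(R)=1$. A test and a state are *neighbors* if the state passes the test. The rescaled incidence is at most $\ell^{-3}$. By Markov's inequality on each side, the items whose neighbors weigh more than $1/(2r\ell^2)$ have total weight at most $4r/\ell$.

Apply Lemma 5 to the other items, and add the excluded ones to its separator $Z$. This partitions the items into $X,Y,Z$, with no neighbors between $X$ and $Y$, where

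$$w(X),\,w(Y)\le2-\frac1r,\qquad w(Z)\le\zeta:=\frac{6r}{\ell}\le\frac1{2r}. \tag{11}$$

Let $R_1,R_2,R_3$ be the states in $X,Y,Z$. Then $A_1\subseteq X\cup Z$ and $A_2\subseteq Y\cup Z$. The inequality of arithmetic and geometric means gives the first two of

$$\frac{\sigma_1}\sigma\le\frac{w(X)+\zeta}2,\qquad\frac{\sigma_2}\sigma\le\frac{w(Y)+\zeta}2,\qquad\frac{\sigma_3}\sigma\le\sqrt\zeta, \tag{12}$$

and the third holds because $w(R_3)\le\zeta$. By line 11, each ratio is at most $1-1/(4r)$. Their sum is at most $1+\zeta+\sqrt\zeta\le1+2\sqrt\zeta\le1+5\sqrt{r/\ell}$. □

### 4.3 Loss Analysis

We now sample once and split repeatedly. The process ends when each block is either small or has enough incidence to pay for its confusion.

**Theorem 1** *For all distributions $\lambda$ and $\mu$ and every $d\ge2$, there is a partition of $V$ into at most $d$ regions with confusion $O(d^{-1/k}\log^8d)$.*

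*Proof.* For an integer $m\ge2$, set

$$\tau=m^{-(k+1)/2},\qquad t=\lceil4r\ln(1/\tau)\rceil,\qquad\ell=25r^2t^2. \tag{13}$$

Start from the blocks of Lemma 3. By the Cauchy–Schwarz inequality and line 8, their total size is $\Phi\le(\sum_R\lambda(A_R))^{1/2}=O(m^{(k-1)/2})$.

In each round, use Lemma 4 to split every block that has $\sigma>\tau$ and incidence at most $\sigma^2/\ell^3$. Sizes start at no more than 1, and $(1-1/(4r))^t\le\tau$, so there are at most $t$ rounds. Each round multiplies the total size by at most $1+1/t$, so the total never exceeds $3\Phi$. A round therefore splits at most $3\Phi/\tau$ blocks, and the final number of regions is at most

$$1+m^k+6t\Phi/\tau=O(m^k\log m). \tag{14}$$

Consider a pair $(a,v)$ that is confused at the end. It was confused at the start, because regions only shrink. If it started in a block, it stays in a block after every split, because some state in the final region of $v$ passes $a$. The final confusion is thus at most $J+\sum\sigma^2$, summed over the final blocks.

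The blocks with $\sigma\le\tau$ contribute at most $3\Phi\tau=O(1/m)$. Every other final block has $\sigma^2<\ell^3I$. The final blocks are disjoint subsets of the initial ones, so line 8 still bounds their total incidence. The confusion is therefore at most

$$O(1/m)+\ell^3\cdot\frac{3k\log(m+1)}m=O\Big(\frac{\log^7m}m\Big). \tag{15}$$

For large $d$, choose $m=\Theta((d/\log d)^{1/k})$ so that line 14 is at most $d$. For bounded $d$ the claim is trivial, since confusion is at most 1. □

Lemma 1 and Theorem 1 together give our main result.

**Theorem 2** *For every search graph with no $K_r$ minor, every distribution $\mu$, and every $d\ge2$, there is a set $H$ of at most $d$ regional potentials with*

$$\mathcal L(H)\le\mathcal L_1(H)\le O\big(d^{-1/(r-2)}\log^8d\big)\cdot\mathcal L(\emptyset). \tag{16}$$

*For planar graphs the factor is $O(d^{-1/2}\log^8d)$. The constants do not depend on the number of states, the costs, or $\mu$.*

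For fixed $r$, the construction takes expected polynomial time. We may assume $d<n$, since singleton regions are perfect. There are at most $n^2$ tests, the sample of Lemma 3 can be checked and succeeds with probability at least $1/3$, and Lemma 5 is a polynomial-time procedure.

Combining Theorem 2 with Proposition 1 identifies the graphs on which constant memory suffices.

**Corollary 1** *Consider a family of connected graphs, where each edge may have a different non-negative cost in each direction. The family excludes a minor if and only if, for every $\epsilon>0$, a fixed number of potentials achieves $\mathcal L(H)\le\epsilon\,\mathcal L(\emptyset)$ on all members, for all costs and all $\mu$.*

The planar bound covers the game maps of Rayner *et al.*, despite their crossing diagonals. Inserting a state of weight zero at each crossing, at cost $0.75$ from the four surrounding cells, makes the graph planar and changes no distance.

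Small loss also limits where A\* can go. Searching from $s$ to $v$, it expands $x$ only if the detour $\delta(s,x)+\delta(x,v)-\delta(s,v)$ is at most the heuristic's error at $(x,v)$. Suppose $\mu$ is uniform and $\mathcal L_1(H)\le\epsilon\,\mathcal L(\emptyset)$. By Markov's inequality, for a random goal and any start, A\* expands in expectation at most $\sqrt\epsilon\,n$ states whose detour exceeds $\sqrt\epsilon\,\mathcal L(\emptyset)$.

## 5 Lower Bounds

We now examine the limits of Theorem 2. Both constructions apply to arbitrary potentials, whether or not they are regional.

### 5.1 Undirected Search Graphs

One table can serve two goals only if their distance functions differ by nearly a constant. This forces the exponents of Theorem 2.

**Theorem 3** *For all $r\ge3$ and $d\ge1$, there is an undirected search graph with no $K_r$ minor on which, for uniform $\mu$, every set $H$ of $d$ potentials has*

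$$\mathcal L_1(H)\ge\frac{d^{-1/(r-2)}}{256r^2}\,\mathcal L(\emptyset)>0. \tag{17}$$

*For $r=4$ the graph is planar and the exponent is $1/2$.*

*Proof.* Let $k=r-2$ and $q=\lceil(2d)^{1/k}\rceil$, so that $2\le q\le4d^{1/k}$. Take a path $x_1,\dots,x_q$ with edges of cost $1/q$, and further states $z_1,\dots,z_{k-1}$. For each vector $(i,b_1,\dots,b_{k-1})\in\{1,\dots,q\}^k$, add a *goal* joined to $x_i$ at cost 1 and to each $z_j$ at cost $1+b_j/q$. Call $x_1$, $x_q$ and the $z_j$ *starts*, and attach $q^k$ leaves to each start at cost 0.

Deleting the $r-3$ states $z_j$ leaves a forest, so there is no $K_r$ minor. Graphs with no $K_4$ minor are planar. There are at most $2rq^k$ states, and all distances are at most 4.

A path from a start that visits another goal on its way to the goal $v$ costs at least 3. Hence

$$\delta(x_1,v)=1+\frac{i-1}q,\qquad\delta(x_q,v)=1+\frac{q-i}q,\qquad\delta(z_j,v)=1+\frac{b_j}q. \tag{18}$$

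For any two goals there are thus starts $s,s'$ for which the values of $\delta(s,\cdot)-\delta(s',\cdot)$ at these goals differ by at least $1/q$. Use $x_1,x_q$ if the goals differ in $i$, and otherwise use $x_1$ and a suitable $z_j$.

Say that $f$ *serves* $v$ if $\delta(s,v)-h_f(s,v)<1/(2q)$ for every start $s$. In that case $h_f(s,v)$ is positive, so it equals $f(s)-f(v)$. Since errors are non-negative, $\delta(s,v)-\delta(s',v)$ then differs from $f(s)-f(s')$ by less than $1/(2q)$. A potential therefore serves at most one goal.

At least $q^k/2$ goals are served by no member of $H$, and they have total probability at least $1/(4r)$. For each of them and each $f\in H$, some start has error at least $1/(2q)$. Its leaves share its potential and its distances, and have total probability at least $1/(2r)$. So $\mathcal L_1(H)\ge1/(16r^2q)$, while $0<\mathcal L(\emptyset)\le4$. □

### 5.2 Directed Search Graphs

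Direction is a serious obstacle when starts and goals are correlated. The next example adapts the planar posets of large dimension found by Kelly [1981].

**Proposition 2** *For every $N\ge2$ there is a planar search graph on $4N+2$ states with the following properties.*

1. *Under a suitable weight matrix $W$, any $d$ potentials lose at least a $1-d/N$ fraction of the weighted distance.*
2. *Under uniform $\mu$, with $N=2d$, any set $H$ of $d$ potentials has $\mathcal L(H)\ge\mathcal L(\emptyset)/(500d)$.*

*Proof.* Take states $x_0,\dots,x_N$ and $y_0,\dots,y_N$. For $1\le i\le N$, add states $a_i,b_i$ and the zero-cost edges

$$x_{i-1}\to x_i,\quad y_i\to y_{i-1},\quad a_i\to x_i,\quad a_i\to y_{i-1},\quad x_{i-1}\to b_i,\quad y_i\to b_i. \tag{19}$$

Give each edge a reverse of cost 1. To draw the graph, place $y_N,\dots,y_0,x_0,\dots,x_N$ along a line. The two-edge paths through the $a_i$ nest above the line, and those through the $b_i$ nest below it.

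We have $\delta(a_i,b_j)=0$ for $i\ne j$, and $\delta(a_i,b_i)=1$. If $h_f$ were positive on both $(a_i,b_i)$ and $(a_j,b_j)$ with $i\ne j$, line 1 would give

$$f(a_i)\le f(b_j)<f(a_j)\le f(b_i)<f(a_i), \tag{20}$$

which is impossible. So $h^H$ is zero on at least $N-d$ of the pairs $(a_i,b_i)$. Spreading $W$ evenly over these $N$ pairs proves the first claim.

For the second, every state reaches some $a_i$ at cost at most 2, and is reached from some $b_j$ at cost at most 2. Hence $\mathcal L(\emptyset)\le5$. There are at most $10d$ states, so $\mathcal L(H)\ge d/(10d)^2$. □

## 6 Conclusion

On planar graphs, and on any family that excludes a minor, the memory needed per state for a nearly perfect heuristic on average depends only on the accuracy sought. With one lookup per state, relative loss $\epsilon$ takes $\tilde\Theta(\epsilon^{-2})$ potentials in the worst case on planar graphs, and $\tilde\Theta(\epsilon^{-(r-2)})$ on graphs with no $K_r$ minor. These rates are the same for directed and undirected costs.

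Two questions remain. If the search maximizes over all $d$ potentials, we have only placed the best planar rate between $\Omega(1/d)$ and $\tilde O(1/\sqrt d)$. Our constants are also large, and we have not tested the construction. Since regional heuristics are admissible, they can be added to the candidate pool of greedy selection, which would be a natural way to measure their practical value.

## A A Separator for Tests and States

The following lemma adapts the clique-building argument of Alon *et al.* [1990]. Where that argument counts the vertices of a path, we count the shortest-path segments that make it up.

**Lemma 5** *Let the search graph have no $K_r$ minor, and let $\ell\ge1$ be an integer. Consider a finite set of items, each a test or a state, with non-negative weights $w$. Suppose the tests and the states each weigh at most 1 in total. Call a test and a state neighbors if the state passes the test, and suppose the neighbors of each item weigh at most $\eta=1/(2r\ell^2)$.*

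*Then the items can be partitioned in polynomial time into $X,Y,Z$, with no neighbors between $X$ and $Y$, such that $w(X),w(Y)\le2-1/r$ and $w(Z)\le2r/\ell$.*

*Proof.* If the items weigh at most 1 in total, put them all in $X$. Otherwise, *locate* each test $(u,\theta)$ at $u$ and each state at itself. For $Q\subseteq V$, let $w[Q]$ be the weight of the items located in $Q$.

*Routes and guards.* For each neighboring pair $((u,\theta),v)$, fix a shortest path from $u$ to $v$, called its *route*. A set of items *guards* $Q$ if it contains an item of every pair whose route meets $Q$.

Suppose the routes of $((u,\theta),v)$ and $((u',\theta'),v')$ share a vertex. Exchanging their remaining parts at that vertex gives

$$\rho(u,v')+\rho(u',v)\le\rho(u,v)+\rho(u',v')\le\theta+\theta'. \tag{21}$$

So $v'$ passes $(u,\theta)$, or $v$ passes $(u',\theta')$. Every route is therefore guarded by the neighbors of its own two items, which weigh at most $2\eta$.

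A *link* is a subpath of a route, a single edge, or a single vertex, with directions ignored. A vertex either lies on a route or is guarded by the empty set. Thus every link has a guard of weight at most $4\eta$.

*Invariants.* We maintain a set $U\subseteq V$ and some disjoint, connected, pairwise adjacent *clusters* $T_i\subseteq V\setminus U$. There can be at most $r-1$ clusters. Each has a set $Z_i$ of items with $w(Z_i)\le2/\ell$, and the following hold.

- **(a)** Every vertex outside $U$ that is adjacent to $U$ lies in a cluster.
- **(b)** If a route is followed from either end, starting in $U$, and first leaves $U$ by entering $T_i$, then $Z_i$ contains one of its two items.

Initially $U=V$ and there are no clusters. While $w[U]>1$, we perform the following step.

*One step.* Discard every cluster that is not adjacent to $U$, which preserves the invariants. For each remaining cluster, let $N_i(0)$ be the vertices of $U$ adjacent to $T_i$. Let $N_i(j+1)$ be the union of the links that lie inside $U$ and meet $N_i(j)$. These sets increase with $j$, and each $T_i\cup N_i(j)$ is connected.

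*Case 1: $w[U\setminus N_i(\ell)]\ge1/r$ for some $i$.* The total weight is at most 2, so some $1\le j\le\ell$ has $w[N_i(j)\setminus N_i(j-1)]\le2/\ell$. Move $N_i(j-1)$ from $U$ into $T_i$. Replace $Z_i$ by the items located in $N_i(j)\setminus N_i(j-1)$. Invariant (a) is preserved.

For (b), follow a route from an end in the new $U$ to its first vertex $y$ outside the new $U$. If $y\in N_i(j-1)$, the part followed is a link inside the old $U$. The starting end then lies in $N_i(j)\setminus N_i(j-1)$, so its item is in $Z_i$. Otherwise $y$ is also the first vertex outside the old $U$. It is not in the old $T_i$, since its predecessor would then be in $N_i(0)$, which was removed. So $y$ lies in an unchanged cluster, where (b) already holds.

*Case 2: otherwise.* The sets $U\setminus N_i(\ell)$ weigh less than 1 in total, so some $z\in U$ lies in every $N_i(\ell)$. For each $i$, a chain of at most $\ell$ links inside $U$ joins $z$ to $N_i(0)$. Move $z$ and these chains from $U$ into a new cluster, which is connected and adjacent to all the others. It is a union of at most $r\ell$ links, so it has a guard of weight at most $4\eta r\ell=2/\ell$. Taking this guard as its item set preserves (a) and (b).

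*Termination.* Each step shrinks $U$, so there are at most $n$ steps. Each takes polynomial time, as there are polynomially many links.

At the end, let $Z=\bigcup_iZ_i$, so that $w(Z)\le2r/\ell$. Let $X_0$ be the items located in $U$, so that $w(X_0)\le1$. By (a) and (b), every neighboring pair with exactly one item in $X_0$ has an item in $Z$.

If the last step was Case 1, then $w(X_0)\ge1/r$. If it was Case 2, then $Z$ guards the new cluster, so items located there can be added to $X_0$ without losing the property just stated. Together with $X_0$ these items weigh more than 1, and each weighs at most 1. Add them one at a time while $w(X_0)<1/r$.

In both cases $1/r\le w(X_0)\le1+1/r\le2-1/r$. Take $X=X_0\setminus Z$, and let $Y$ be the items outside $X_0\cup Z$. □
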